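# Debiasing without Consistency: Optimal Variance for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse regression with a Gaussian design of known covariance, the debiased Lasso estimates one coefficient with the classical variance once the whole vector can be estimated consistently. With fewer samples, debiased estimators remain Gaussian but their variance is inflated. Existing lower bounds do not determine how much of this inflation is necessary.

We prove that the optimal asymptotic variance for $\theta^*_1$ is $(\Sigma^{-1})_{11}/n$ times the *minimax prediction error*. The dimension, the covariance $\Sigma$ and the nuisance class are arbitrary. We require only that the coefficient can vary freely, and that the prediction error is bounded and does not jump at the given sample size.

We then evaluate this quantity for $s_0$-sparse vectors and standard Gaussian designs, when $s_0/p\to\varepsilon$ and $n/p\to\delta$. One scalar variational formula gives the optimal variance, the minimax power of tests, and the exact minimax risk of sparse regression. Root-$n$ inference is possible exactly when $\delta>\varepsilon$, and the debiased Lasso is suboptimal throughout this region.

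## 1 Introduction

### 1.1 Background

We observe $n$ independent pairs $(x_i,y_i)$ with
$$y_i=x_i^{\mathsf T}\theta^*+w_i,\qquad x_i\sim\mathsf N(0,\Sigma),\qquad w_i\sim\mathsf N(0,\sigma^2), \tag{1}$$
where $w_i$ is independent of $x_i$. The covariance $\Sigma=\Omega^{-1}$ and the noise level are known, and $\theta^*$ belongs to a set $\Theta\subseteq\mathbb R^p$. The goal is inference on $\theta^*_1$.

When $\theta^*$ is $s_0$-sparse, the standard method [ZZ14, vdGBRD14, JM14b] corrects the Lasso estimate $\widehat\theta$ by setting
$$\widehat\theta^{\rm d}=\widehat\theta+\tfrac1n\Omega X^{\mathsf T}(y-X\widehat\theta).$$
Javanmard and Montanari [JM18] proved, under conditions on $\Sigma$, that $\widehat\theta^{\rm d}_1$ is asymptotically Gaussian with variance $\sigma^2\Omega_{11}/n$ if $n\gg s_0(\log p)^2$. A degrees-of-freedom adjustment extends this to $n\gg s_0\log(p/s_0)$ [BZ22]. Both conditions make the error of $\widehat\theta$ vanish.

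The error does not vanish when $s_0/p\to\varepsilon$ and $n/p\to\delta$, which is the regime simulated in [JM18]. Adjusted debiased estimators are still Gaussian there [JM14a, CMW23, BZ23], with variance
$$\frac{\Omega_{11}}n\Big(\sigma^2+\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|^2\Big). \tag{2}$$
For $\Sigma=\mathrm I$, write the best achievable variance as $V\sigma^2/n$. The bounds of [JM14a] correspond to
$$\frac1{1-\varepsilon/\delta}\ \le\ V\ \le\ \frac1{(1-M_{\rm soft}(\varepsilon)/\delta)_+}, \tag{3}$$
where $M_{\rm soft}$ is the minimax risk of scalar soft thresholding. The left side comes from revealing the support. The right side comes from the Lasso, and is infinite below the Donoho–Tanner curve $\delta=M_{\rm soft}(\varepsilon)$. We therefore ask:

> *What is the efficiency bound for one coefficient when the remaining coefficients cannot be estimated consistently?*

It is not evident that the answer has the form (2). Put a prior on the remaining coefficients. The information per sample about $\theta_1^*$ is then governed by the Fisher information of the predictive law of one response given the other data. Fisher information exceeds inverse variance unless that law is Gaussian. Inference could thus be easier than prediction suggests. To exclude this, we must control the posterior under a least favorable prior, which need not have any independence structure.

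### 1.2 Main results

Let $V\sigma^2$ be the asymptotic minimax value over $\Theta$ of the prediction error $\sigma^2+\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|^2$. Precise definitions and statements are in Section 3.

**Theorem 1.1 (General parameter sets).** *Suppose that $\Theta$ is invariant under translation along $\Omega e_1$. Suppose also that its minimax prediction error is bounded and is continuous in the sample size. Then the optimal asymptotic variance for $\theta_1^*$ is $V\sigma^2\Omega_{11}/n$. Debiased estimators come arbitrarily close to it, and no estimator or test improves on it in the worst case.*

To evaluate $V$ for sparse vectors, let $\mathcal P_\varepsilon$ be the set of finitely supported laws $\pi$ on $\mathbb R$ with $\pi(\{0\})\ge1-\varepsilon$. Let $\mathrm{mmse}_\pi(\gamma)$ be the Bayes squared error for estimating $\beta\sim\pi$ from $\sqrt\gamma\,\beta+N$, where $N\sim\mathsf N(0,1)$. Define
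$$J(\varepsilon,\delta)=\inf_{\pi\in\mathcal P_\varepsilon}\ \sup_{u>1}\ \frac1{u-1}\int_1^u\Big(\frac1\gamma-\frac{\mathrm{mmse}_\pi(\gamma)}\delta\Big)\,{\rm d}\gamma. \tag{4}$$

**Theorem 1.2 (Sparse vectors).** *Let $\Sigma=\mathrm I$, $s_0/p\to\varepsilon\in(0,1)$ and $n/p\to\delta\in(0,\infty)$. If $\delta>\varepsilon$, the optimal asymptotic variance for $\theta_1^*$ is $\sigma^2/(nJ(\varepsilon,\delta))$, and*
$$\lim_{n\to\infty}\ \inf_{\widehat\theta}\sup_{\|\theta^*\|_0\le s_0}\mathbb E\|\widehat\theta-\theta^*\|^2=\sigma^2\Big(\frac1{J(\varepsilon,\delta)}-1\Big)<\infty. \tag{5}$$
*If $\delta\le\varepsilon$, no estimator of $\theta^*_1$ is uniformly root-$n$ consistent.*

**Remark 1.3.** Let $M(\varepsilon)=\sup_{\pi\in\mathcal P_\varepsilon}\mathrm{mmse}_\pi(1)$, the minimax risk of scalar denoising. Above an explicit threshold $D(\varepsilon)\le\min\{3,C\varepsilon\log^2(e/\varepsilon)\}$ for $\delta$, formula (4) gives
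$$V=\frac1{1-M(\varepsilon)/\delta}.$$
This expression bounds $V$ from above whenever $\delta>M(\varepsilon)$, and $M(\varepsilon)<M_{\rm soft}(\varepsilon)$. The Lasso bound in (3) is therefore never sharp for $\delta>\varepsilon$.

### 1.3 Extensions and applications

**Confidence intervals and tests.** The estimator of Section 3.3 is studentized by its own cross-validation error. The usual normal intervals and tests then have asymptotically optimal length and power, up to a factor arbitrarily close to one. A linear change of coordinates extends the results to any functional $a^{\mathsf T}\theta^*$.

**Correlated designs.** Let $\Theta(s)$ denote the $s$-sparse vectors, and suppose that $\Omega e_1$ has $s_\Omega$ nonzero entries. Then
$$\Theta(s_0-s_\Omega)+\mathbb R\Omega e_1\ \subseteq\ \Theta(s_0)\ \subseteq\ \Theta(s_0)+\mathbb R\Omega e_1\ \subseteq\ \Theta(s_0+s_\Omega).$$
Provided the largest set has bounded risk, the optimal variance factor lies between the minimax prediction errors at sparsities $s_0-s_\Omega$ and $s_0+s_\Omega$. Some invariance along $\Omega e_1$ is necessary: when this vector is dense, the factor $\Omega_{11}$ can be improved [vdG19].

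**Computation.** Our bounds are information-theoretic, and the optimal predictor is not shown to be computable in polynomial time. The expression in Remark 1.3 is the one that state evolution gives for approximate message passing with the minimax denoiser [DJM13]. This suggests a computational gap for $\varepsilon<\delta\le M(\varepsilon)$, which we do not prove.

### 1.4 Organization and contributions

Section 2 reviews earlier work and Section 3 states the results. The proofs are arranged as follows.

1. Section 4 turns any predictor into an asymptotically Gaussian estimator.
2. Section 5 proves the matching lower bound for general parameter sets. This is the main contribution.
3. Section 6 computes the minimax risk over sparse vectors.

Auxiliary results are proved in the appendices.

## 2 Related work

The dependence of the variance on the prediction error *of a chosen learner* is known. Besides the papers cited for (2), it appears in regression adjustment [WDTT16] and in model-X testing [KR22, WJ22]. Theorem 3.3 is a version of this fact for an arbitrary learner. It combines cross-fitting [CCD+18], Le Cam's discretization of a pilot estimate, and the leave-one-column-out device of [JM18].

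Efficiency bounds in the consistent regime are given in [vdGBRD14, JvdG18]. Outside that regime, the closest work is [JM14a], whose gap (3) is closed here. When $\Sigma$ is unknown, different obstructions affect even the rate [CG17, XH26, Lu26].

The sharp minimax risk of sparse regression was found in [GGWM24] when $s_0/p\to0$ and $s_0\log(p/s_0)/n\to0$. In the proportional regime, exact minimax results are known for spheres [Dic16] and for particular algorithms [DMM11, DJM13]. Wu and Verdú [WV12] identified the threshold $\delta=\varepsilon$ for i.i.d. priors.

For such priors, the mutual information is given by the replica formula predicted in [Tan02] and proved in [RP19, BM19, BKM+19]. We use this formula in Section 6. Section 5 builds on the idea that additional observations decorrelate a posterior [Mon08]. Reeves and Pfister [RP19] used the regression samples themselves for this purpose, and deduced Gaussian predictive laws. Our argument uses characteristic functions and is uniform over all priors and dimensions.

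## 3 Main results: the efficiency bound

### 3.1 General notations

We consider sequences of instances $(n,p,\Sigma,\sigma,\Theta)$ with $n\to\infty$. Estimators may be randomized and may depend on the instance. The Euclidean norm is $\|\cdot\|$, and $N$ is a standard normal variable with distribution function $\Phi$. The power of the two-sided $z$-test is
$$G(\alpha,u)=\Phi(\Phi^{-1}(\alpha/2)+u)+\Phi(\Phi^{-1}(\alpha/2)-u).$$

### 3.2 Preliminaries

**Definition 3.1.** For $c>0$, let $V(c)$ be the infimum of those $v$ for which some estimator based on $\lfloor cn\rfloor$ observations satisfies
$$\sup_{\theta^*\in\Theta}\mathbb P\big(\sigma^2+\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|^2>v\sigma^2\big)\to0.$$
Put $V_-=\lim_{c\uparrow1}V(c)$ and $V_+=\lim_{c\downarrow1}V(c)$.

The function $V$ is non-increasing, so it has at most countably many jumps. Continuity in Theorem 1.1 means $V_-=V_+$. The other two conditions are:

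- **(i)** $\Theta+\mathbb R\Omega e_1=\Theta$.
- **(ii)** For some constants $c_0<1$ and $L<\infty$, an estimator based on $\lfloor c_0n\rfloor$ observations has $\sup_\Theta\mathbb E\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|^2\le L\sigma^2$ for all large $n$.

Both hold if $\Theta=\Theta_0+\mathbb R\Omega e_1$ and $\Theta_0$ is any set with bounded signal-to-noise ratio.

We now change coordinates. Write $\sim1$ for the indices other than $1$, and let
$$\xi_i=\Omega_{11}^{-1/2}e_1^{\mathsf T}\Omega x_i,\qquad z_i=\Sigma_{\sim1,\sim1}^{-1/2}x_{i,\sim1}\in\mathbb R^d,\qquad d=p-1.$$
These are independent and standard Gaussian. After division by $\sigma$, model (1) becomes
$$y=t\xi+Zb+w,\qquad w\sim\mathsf N(0,\mathrm I_n), \tag{6}$$
where
$$t=\frac{\theta_1^*}{\sigma\sqrt{\Omega_{11}}},\qquad b=\frac1\sigma\Sigma_{\sim1,\sim1}^{1/2}\Big(\theta^*_{\sim1}-\theta_1^*\frac{\Omega_{\sim1,1}}{\Omega_{11}}\Big).$$
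The loss $\|\Sigma^{1/2}(\widehat\theta-\theta^*)\|^2/\sigma^2$ is the squared Euclidean loss for $(t,b)$. Condition (i) says that $(t,b)$ ranges over $\mathbb R\times B$ for some $B\subseteq\mathbb R^d$.

We call $y=Zb+w$, with $b\in B$, the *reduced model*. Let $\mathsf R(c)$ be the infimum of those $r$ for which $\lfloor cn\rfloor$ observations from it allow $\sup_B\mathbb P(\|\widehat b-b\|^2>r)\to0$.

**Lemma 3.2.** *Under (i), $V(c')\le1+\mathsf R(c)\le V(c)$ whenever $c'>c$. If $\mathsf R(c)<\infty$ for some $c<1$, there is an estimator with $\tilde t-t=O_P(n^{-1/2})$ uniformly over $\Theta$.*

*Proof.* Appending an independent column $\xi$ to reduced data gives (6) with $t=0$. This proves the second inequality.

For the first, take $m+1$ observations from (6), where $m=\lfloor cn\rfloor$. Multiply them by an $m\times(m+1)$ matrix, depending only on $\xi$, whose rows are orthonormal and orthogonal to $\xi$. This yields $m$ independent reduced observations, from which we compute $\widehat b$. On the remaining observations, whose number is of order $n$, put $\tilde t=\xi^{\mathsf T}(y-Z\widehat b)/\|\xi\|^2$. Given $(\widehat b,\xi)$, its error is $\mathsf N(0,(1+\|\widehat b-b\|^2)/\|\xi\|^2)$. The remaining claims follow. ∎

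The same two constructions show that (ii) is equivalent to its analogue in the reduced model.

### 3.3 Statement of main theorems

#### 3.3.1 General parameter sets

Fix $v>V_-$. Choose $c<1$ and $r$ with $\mathsf R(c)<r<v-1$. Let $\mathcal A$ be an estimator for the reduced model that uses $\lfloor cn\rfloor$ observations and has squared error at most $r$ with probability tending to one. Fix an integer $K$ with $1-1/K>c$, and proceed as follows.

1. Draw $\omega$ uniformly from $[0,1]$. Round $\tilde t$ to the nearest point $t_0$ of the grid $n^{-1/3}(\omega+\mathbb Z)$.
2. Split the sample into $K$ folds of nearly equal size. For each $k$, apply $\mathcal A$ to the pairs $(z_i,y_i-t_0\xi_i)$ outside fold $k$, obtaining $\widehat b^{(k)}$.
3. For $i$ in fold $k$, let $\widehat w_i=y_i-t_0\xi_i-z_i^{\mathsf T}\widehat b^{(k)}$. Output
$$\widehat t=t_0+\frac{\xi^{\mathsf T}\widehat w}n,\qquad \widehat\theta_1^{\rm d}=\sigma\sqrt{\Omega_{11}}\;\widehat t,\qquad\widehat V=\frac{\|\widehat w\|^2}n.$$

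**Theorem 3.3 (Gaussian limit).** *Assume (i), and let $V_-<v<\infty$. Uniformly over $\Theta$, we have $\mathbb P(\widehat V\le v)\to1$ and*
$$\frac{\sqrt n(\widehat\theta_1^{\rm d}-\theta_1^*)}{\sigma(\Omega_{11}\widehat V)^{1/2}}\Rightarrow\mathsf N(0,1).$$
*The associated level-$\alpha$ test of $\theta_1^*=0$ has power at least $G(\alpha,u/\sqrt v)-o(1)$ when $|\theta_1^*|\ge u\sigma\sqrt{\Omega_{11}/n}$.*

**Theorem 3.4 (Lower bound).** *Assume (i) and (ii). Then $V_-\le1+L$, and the following hold.*

*(a) For every estimator $\widehat\theta_1$ and every non-decreasing $W:[0,\infty)\to[0,\infty)$,*
$$\limsup_n\ \sup_{\theta^*\in\Theta}\mathbb E\,W\Big(\frac{\sqrt n\,|\widehat\theta_1-\theta_1^*|}{\sigma\sqrt{\Omega_{11}}}\Big)\ \ge\ \mathbb E\,W\big(\sqrt{V_+}\,|N|\big).$$

*(b) Let $\psi$ be a test of $\theta_1^*=0$ with asymptotic level $\alpha$ uniformly over $\Theta$. For every $u>0$,*
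$$\liminf_n\ \inf\Big\{\mathbb E\psi:\ \theta^*\in\Theta,\ |\theta^*_1|\ge u\sigma\sqrt{\Omega_{11}/n}\Big\}\ \le\ G\big(\alpha,u/\sqrt{V_+}\big).$$

#### 3.3.2 Sparse vectors

**Theorem 3.5 (Exact minimax risk).** *Let $\Sigma=\mathrm I$ and $\Theta=\Theta(s_0)$, with $s_0/p\to\varepsilon\in(0,1)$ and $n/p\to\delta\in(0,\infty)$.*

*If $\delta>\varepsilon$, then (5) holds, and the conclusions of Theorems 3.3 and 3.4 hold with $V_-=V_+=1/J(\varepsilon,\delta)$. If $\delta\le\varepsilon$, no estimator of $\theta_1^*$ is uniformly root-$n$ consistent.*

**Proposition 3.6.** *Let $h$ be the binary entropy, and put*
$$D(\varepsilon)=\min\big\{3,\ 4\,\mathbb E[N^4;|N|>\Phi^{-1}(1-\varepsilon)]\big\}.$$

*(a) $J$ is continuous in $\delta$. For $\delta>\varepsilon$, we have $J\ge(1-\varepsilon/\delta)\exp\{-1-2h(\varepsilon)/(\delta-\varepsilon)\}$.*

*(b) $J\ge1-M(\varepsilon)/\delta$, with equality if $\delta\ge D(\varepsilon)$.*

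*(c) $M(\varepsilon)<M_{\rm soft}(\varepsilon)$.*

The proposition is proved in Appendix C.

## 4 Proof of Theorem 3.3 (Gaussian limit)

All estimates in this section are uniform in $(t,b)$. Let $t_*$ be the grid point nearest to the true $t$. By Lemma 3.2,
$$\mathbb P(t_0\ne t_*)\le\mathbb P(|\tilde t-t|>n^{-5/12})+2n^{-1/12}\to0.$$
We may therefore replace $t_0$ by $t_*$ and condition on $\omega$. Then $\Delta=t-t_*$ is deterministic, $|\Delta|\le n^{-1/3}$, and
$$y-t_*\xi=Zb+w',\qquad w'=w+\Delta\xi\sim\mathsf N(0,(1+\Delta^2)\mathrm I_n).$$
The Kullback–Leibler divergence of this noise law from $\mathsf N(0,\mathrm I_n)$ is at most $n\Delta^4/4\to0$. Hence $\max_k\|\widehat b^{(k)}-b\|^2\le r$ with probability tending to one.

For $i$ in fold $k$, we have $\widehat w_i=w_i'+z_i^{\mathsf T}(b-\widehat b^{(k)})$. Given $\widehat b^{(k)}$, the two summands are independent centered Gaussians, and they are independent across the fold. Consequently
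$$\frac{w'^{\mathsf T}\widehat w}n=1+\Delta^2+O_P(n^{-1/2}),\qquad1-o_P(1)\le\widehat V\le1+r+o_P(1).$$

Regressing $\xi$ on $w'$ gives
$$\xi=\frac{\Delta}{1+\Delta^2}\,w'+\frac1{\sqrt{1+\Delta^2}}\,\xi',$$
where $\xi'\sim\mathsf N(0,\mathrm I_n)$ is independent of $(Z,w')$, and hence of $\widehat w$. Thus $\zeta=\xi'^{\mathsf T}\widehat w/\|\widehat w\|$ is standard normal and independent of $\widehat V$. Substituting in the definition of $\widehat t$,
$$\sqrt n(\widehat t-t)=O_P(\Delta)+\frac{\widehat V^{1/2}\zeta}{\sqrt{1+\Delta^2}}=\widehat V^{1/2}\zeta+o_P(1).$$
All three claims follow. ∎

## 5 Proof of Theorem 3.4 (lower bound)

### 5.1 Outline of the proof

Draw $b^0$ from a finitely supported prior $\Pi$ on $B$. Let $\mathcal D_m$ be the first $m$ observations of the reduced model, and let $b^1,b^2,\dots$ be independent draws from the posterior given $\mathcal D_m$. Conditionally on $\mathcal D_m$, the vectors $b^0,b^1,\dots$ are i.i.d. Since the posterior mean minimizes squared error, (ii) implies
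$$\mathbb E\|b^1-b^2\|^2\le2L\qquad\text{for every such prior and every }m\ge c_0n. \tag{7}$$

We first construct a nearly least favorable prior whose posterior draws are asymptotically equidistant. A Gaussian projection of such a posterior is itself nearly Gaussian. This identifies the score for $t$ and yields local asymptotic normality, after which classical theory applies.

### 5.2 Technical steps

The first statement is proved in Section 5.3 and the second in Appendix A.

**Proposition 5.1 (Equidistant posterior).** *Let $c_0\le c_1<c$ and $r<\mathsf R(c)$. Along some subsequence, there are finitely supported priors on $B$, integers $m\in[c_1n,cn]$ and a finite constant $\ell\ge\max(r,0)$ such that posterior draws given $\mathcal D_m$ satisfy*
$$\|b^1-b^2\|^2\to2\ell\quad\text{in probability}.$$

**Lemma 5.2.** *Let $b^0,b^1,\dots$ be conditionally i.i.d. from a possibly random measure $\nu_n$, with $\mathbb E\|b^1-b^2\|^2\le2A$. Let $y_j=z_j^{\mathsf T}b^0+w_j$, $j=1,2$, be two fresh observations. Put*
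$$U=-\log\int e^{-(y_1-z_1^{\mathsf T}b)^2/2}\,\nu_n({\rm d}b).$$
*Then $U\ge0$ and $\mathbb P(U>x)\le(A+2)e^{-2x/3}$. If moreover $\|b^1-b^2\|^2\to2\ell$ in probability for a constant $\ell$, the following hold.*

*(a) $\mathbb EU\to\frac12\log(1+\ell)+\frac12$.*

*(b) Given $\nu_n$ and the two observations, let $g$ and $C$ be the conditional mean and covariance of $(w_1,w_2)$. Then $g\Rightarrow\mathsf N(0,(1+\ell)^{-1}\mathrm I_2)$, and $\mathrm I_2-C\to(1+\ell)^{-1}\mathrm I_2$ in probability.*

By (7) and Fatou's lemma, the constant in Proposition 5.1 is at most $L$. Hence $\mathsf R(c)\le L$ for all $c>c_0$, and Lemma 3.2 gives $V_-\le1+L$.

Now apply the proposition with $c_1=1<c$, and give the statistician $n'=m+2\ge n$ observations. Write $f(y\mid Z)$ for their mixture density in the reduced model. Let $g(y)$ and $C(y)$ be the posterior mean and covariance of the noise $w\in\mathbb R^{n'}$. Differentiating under the integral,
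$$\nabla_y\log f=-g,\qquad\nabla^2_y\log f=C-\mathrm I.$$
Let $\mathbb P_t$ be the law of the data in (6) when $b$ is drawn from the prior. The log-likelihood $\mathcal L(t)=\log f(y-t\xi\mid Z)$ satisfies
$$\mathcal L'(t)=\xi^{\mathsf T}g(y-t\xi),\qquad\mathcal L''(t)=-\xi^{\mathsf T}\big(\mathrm I-C(y-t\xi)\big)\xi.$$

The observations are exchangeable, so Lemma 5.2(b) describes every pair of coordinates of $g$ and $C$. Their entries have bounded moments of all orders, by conditional Jensen's inequality. Put $\kappa=(1+\ell)^{-1}$.

• *The score.* Under $\mathbb P_0$, we have $\mathbb Eg_1^2\to\kappa$ and $\mathbb Eg_1^2g_2^2\to\kappa^2$. Thus $\|g\|^2/n'\to\kappa$ in probability. Since $\xi$ is independent of $g$,
$$\mathcal L'(0)/\sqrt{n'}\Rightarrow\mathsf N(0,\kappa).$$

• *The curvature.* Under $\mathbb P_0$, we have $\operatorname{tr}(\mathrm I-C)/n'\to\kappa$ in $L^2$. Also $\mathbb E\|\mathrm I-C\|_F^2=o(n^2)$, because $\mathbb EC_{12}^2\to0$. The variance formula for Gaussian quadratic forms gives
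$$\eta_n^2:=\mathbb E_0\big(\mathcal L''(0)/n'+\kappa\big)^2\to0.$$

The law of $\mathcal L''(t)$ under $\mathbb P_t$ does not depend on $t$. Moreover, revealing $b$ can only increase the $\chi^2$ divergence, so
$$\mathbb E_t({\rm d}\mathbb P_0/{\rm d}\mathbb P_t)^2\le\mathbb Ee^{t^2\|\xi\|^2}=(1-2t^2)^{-n'/2}.$$
By Cauchy–Schwarz, $\mathbb E_0|\mathcal L''(t)/n'+\kappa|=O(\eta_n)$ uniformly over $t=O(n^{-1/2})$.

Taylor's formula with integral remainder now gives, under $\mathbb P_0$ and for each fixed $u$,
$$\mathcal L(u/\sqrt{n'})-\mathcal L(0)=u\,\frac{\mathcal L'(0)}{\sqrt{n'}}-\frac{\kappa u^2}2+o_P(1).$$
The family is therefore locally asymptotically normal. Pass to a subsequence along which $n'/n\to c'\in[1,c]$. In the local parameter $u=\sqrt n\,t$, the limit experiment is $\mathsf N(u,\tau^2)$, with
$$\tau^2=(1+\ell)/c'\ge(1+r)/c.$$

Worst-case risks over $B$ dominate the mixture risks. The Hájek–Le Cam local asymptotic minimax theorem [LC86, vdV98] therefore gives (a) with $\tau^2$ in place of $V_+$.

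Similarly, every limiting power function is that of a test in the limit experiment [vdV98, Theorem 15.1]. By the Neyman–Pearson lemma, a level-$\alpha$ test there has average power at most $G(\alpha,u/\tau)$ at $\pm u$. This gives (b) with $\tau^2$ in place of $V_+$.

Finally, let $r\uparrow\mathsf R(c)$ and $c\downarrow1$. By Lemma 3.2, $(1+r)/c\to V_+$. ∎

### 5.3 Proof of Proposition 5.1 (equidistant posterior)

If $r\le0$, a point mass suffices. Otherwise fix $r_1\in(r,\mathsf R(c))$. Along a subsequence, the minimax probability of $\{\|\widehat b-b\|^2>r_1\}$ with $\lfloor cn\rfloor$ observations exceeds a constant $a>0$.

We use the minimax theorem [LC86, Chapter 2] in the following form. For a dominated experiment, a compact metric decision space and a bounded lower semicontinuous loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors. It applies here with decision space $\mathbb R^d\cup\{\infty\}$. We obtain priors $\Pi$ under which every estimator based on at most $cn$ observations satisfies
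$$\mathbb P(\|\widehat b-b^0\|^2>r_1)\ge a. \tag{8}$$

• *Distances concentrate given the data.* Let $u\sim\mathsf N(0,\mathrm I_d)$ be independent of everything else, and define
$$\varphi_j(u)=\mathbb E[e^{{\rm i}u^{\mathsf T}b^0}\mid\mathcal D_j],\qquad Q_j=\mathbb E_u|\varphi_j(u)|^2=\mathbb E[e^{-\|b^1-b^2\|^2/2}\mid\mathcal D_j].$$
For each $u$, the sequence $\varphi_j(u)$ is a martingale bounded by one. So for $j<j'$,
$$\mathbb E|\varphi_{j'}(u)-\varphi_j(u)|^2=\mathbb EQ_{j'}-\mathbb EQ_j,\qquad\mathbb E|Q_{j'}-Q_j|\le2(\mathbb EQ_{j'}-\mathbb EQ_j)^{1/2}. \tag{9}$$

Correlate one martingale increment with the next response. With $z=z_{j+1}$,
$$\mathbb E\big[(\varphi_{j+1}(u)-\varphi_j(u))e^{{\rm i}y_{j+1}}\,\big|\,\mathcal D_j,z,u\big]=e^{-1/2}\big(\varphi_j(u+z)-\varphi_j(u)\varphi_j(z)\big).$$
It follows that
$$\mathbb E|\varphi_j(u+z)-\varphi_j(u)\varphi_j(z)|^2\le e\,(\mathbb EQ_{j+1}-\mathbb EQ_j).$$
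On the other hand,
$$\mathbb E_{u,z}|\varphi_j(u+z)|^2=\mathbb E[e^{-\|b^1-b^2\|^2}\mid\mathcal D_j],\qquad\mathbb E_{u,z}|\varphi_j(u)\varphi_j(z)|^2=Q_j^2.$$
The difference of these two quantities is a conditional variance. Since $\big||x|^2-|x'|^2\big|\le2|x-x'|$ on the unit disc,
$$\mathbb E\operatorname{Var}\big(e^{-\|b^1-b^2\|^2/2}\,\big|\,\mathcal D_j\big)\le2\sqrt e\,(\mathbb EQ_{j+1}-\mathbb EQ_j)^{1/2}. \tag{10}$$

Put $k=\lceil n^{2/3}\rceil$. The sequence $\mathbb EQ_j$ increases within $[0,1]$. Hence some window $[m,m+k]\subseteq[c_1n,cn]$ has $\mathbb EQ_{m+k}-\mathbb EQ_m=O(n^{-1/3})$.

Set $\ell_n=-\log Q_m\ge0$. Jensen's inequality and (7) give $\mathbb E\ell_n\le L$. By (9) and (10), posterior draws given $\mathcal D_j$ satisfy
$$\|b^1-b^2\|^2-2\ell_n\to0\quad\text{in probability, uniformly over }m\le j<m+k. \tag{11}$$

• *The distance is determined by the true vector.* Let
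$$F_j=-\log\int\exp\Big\{-\frac12\sum_{i\le j}(y_i-z_i^{\mathsf T}b)^2\Big\}\,\Pi({\rm d}b).$$
The increment $U_j=F_{j+1}-F_j$ is the variable $U$ of Lemma 5.2, for the posterior given $\mathcal D_j$. In particular, $\mathbb EU_j^2$ is uniformly bounded in the window.

Lemma 5.2(a), applied to deterministic sequences of measures, has the following consequence by compactness. For all $A,\eta>0$ there is $\eta'>0$ such that $|\mathbb EU-\frac12\log(1+\ell)-\frac12|\le\eta$ whenever
$$\ell\le A,\qquad\mathbb E\|b^1-b^2\|^2\le2A,\qquad\mathbb P\big(\big|\|b^1-b^2\|^2-2\ell\big|>\eta'\big)\le\eta'.$$
Apply this conditionally on $\mathcal D_j$, using (7) and (11). Uniformly in the window,
$$\mathbb E[U_j\mid\mathcal D_j]-\tfrac12\log(1+\ell_n)-\tfrac12\to0$$
in probability. The convergence also holds in $L^1$, because second moments are bounded. The average of the martingale differences $U_j-\mathbb E[U_j\mid\mathcal D_j]$ over the window has variance $O(1/k)$. Therefore
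$$\frac{F_{m+k}-F_m}k-\frac12\log(1+\ell_n)-\frac12\to0\quad\text{in }L^1. \tag{12}$$

For fixed $b^0$, regard $F_j$ as a function of the Gaussian variables $(Z,w)$. With $w^1=y-Zb^1$, its gradients in $w$ and $Z$ are the posterior averages over $b^1$ of $w^1$ and $w^1(b^0-b^1)^{\mathsf T}$. Under the joint law, $w^1\sim\mathsf N(0,\mathrm I_j)$.

A smooth function of a standard Gaussian vector satisfies $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$ [Pis86]. Together with (7), this gives, for $j\in\{m,m+k\}$,
$$\mathbb E\big|F_j-\mathbb E[F_j\mid b^0]\big|\le\sqrt{\pi/2}\;\mathbb E\big[\|w^1\|(1+\|b^0-b^1\|)\big]=O(\sqrt n)=o(k).$$
Comparing with (12), we find deterministic functions $\lambda_n$ such that
$$\ell_n-\lambda_n(b^0)\to0\quad\text{in probability}. \tag{13}$$

• *The distance is large with positive probability.* Choose an integer $q$ with $(1+1/q)r<r_1$, and let $\bar b$ be the average of $q$ posterior draws given $\mathcal D_m$. By (11) and (13),
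$$\|b^0-\bar b\|^2=\frac1q\sum_{i=1}^q\|b^0-b^i\|^2-\frac1{2q^2}\sum_{i,i'=1}^q\|b^i-b^{i'}\|^2=\Big(1+\frac1q\Big)\lambda_n(b^0)+o_P(1).$$
Since $\bar b$ is a randomized estimator, (8) applies to it. By tightness, there is a constant $A$ such that $\Pi(r\le\lambda_n\le A)\ge a/2$ for all large $n$.

• *Conditioning the prior.* Choose $\eta_n\to0$ slowly enough that the event
$$\mathcal E=\Big\{\big|\tfrac12\|b^0-b^1\|^2-\lambda_n(b^0)\big|>\eta_n\Big\}$$
has probability at most $\eta_n^4$. Here $b^1$ is drawn given $\mathcal D_m$. Some interval $I_n\subseteq[r,A+1]$ of length $\eta_n$ has $\Pi(S)\ge a'\eta_n$, where $S=\{\lambda_n\in I_n\}$ and $a'>0$ is constant. Pass to a subsequence along which $I_n$ converges to a point $\ell\ge r$.

Under the prior $\Pi(\cdot\mid S)$ and its own posterior, the probability of $\mathcal E$ equals
$$\frac1{\Pi(S)}\,\mathbb E\bigg[\frac{\mathbf 1_S(b^0)\mathbf 1_S(b^1)\mathbf 1_{\mathcal E}}{\Pi(S\mid\mathcal D_m)}\bigg].$$
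On $\{\Pi(S\mid\mathcal D_m)\ge\eta_n^2\}$, the expectation contributes at most $\eta_n^4/\eta_n^2$. On the complement, the conditional expectation given $\mathcal D_m$ is at most $\Pi(S\mid\mathcal D_m)<\eta_n^2$. The probability is thus at most $2\eta_n/a'\to0$. The priors $\Pi(\cdot\mid S)$ have the required property. ∎

## 6 Proof of Theorem 3.5 (sparse vectors)

Suppose first that $\delta\le\varepsilon$. Put independent $\mathsf N(0,A^2)$ priors on $s_0-1$ fixed nuisance coefficients. As $A\to\infty$, the Kullback–Leibler divergence between the mixtures at $t$ and at $0$ tends to $t^2(n-s_0+1)_+/2=o(nt^2)$. This excludes root-$n$ consistency.

From now on, $\delta>\varepsilon$. Let $B_s$ be the set of $s$-sparse vectors in $\mathbb R^d$. Since
$$\mathbb R\times B_{s_0-1}\subseteq\Theta(s_0)\subseteq\mathbb R\times B_{s_0},$$
it suffices to study the reduced model with $B=B_s$, $s/d\to\varepsilon$ and $n/d\to\delta$. Condition (ii) follows from the next lemma, proved in Appendix B.

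**Lemma 6.1.** *Suppose $m/d\to\delta'>\varepsilon$. There is a constant $A_0$ such that best subset selection with $m$ observations satisfies $\mathbb E\|\tilde b-b\|^4\le A_0$ and $\mathbb P(\|\tilde b-b\|>A_0)\to0$, uniformly over $B_s$.*

Write $J(\delta)=J(\varepsilon,\delta)$. We will show that $1+\mathsf R(1)=1/J(\delta)$. As $\delta>\varepsilon$ is arbitrary, it follows that $1+\mathsf R(c)=1/J(c\delta)$ near $c=1$. Continuity of $J$ and Lemma 3.2 then give $V_-=V_+=1/J(\delta)$.

### 6.1 Information increments

For a finitely supported prior $\Pi$, let $I_\Pi(m)=I(b;\mathcal D_m)$. Fix $\varepsilon<\delta_1<\delta_2$, put $m_i=\lfloor\delta_in/\delta\rfloor$, and define
$$T(\Pi)=I_\Pi(m_2)-I_\Pi(m_1)=I(b;\mathcal D_{m_2}\mid\mathcal D_{m_1}).$$
This quantity is invariant under translations of the prior and under permutations of its coordinates. We use four further facts.

• *Conditioning.* Let $S$ be a discrete variable that is independent of the data given $b$. By the chain rule,
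$$\mathbb E\,T(\Pi(\cdot\mid S))\le T(\Pi)\le\mathbb E\,T(\Pi(\cdot\mid S))+H(S\mid\mathcal D_{m_1}). \tag{14}$$

• *Continuity.* For any coupling of $b\sim\Pi$ and $b'\sim\Pi'$,
$$|I_\Pi(m)-I_{\Pi'}(m)|\le m\,(\mathbb E\|b-b'\|^2)^{1/2}. \tag{15}$$
To see this, put $b_\tau=(1-\tau)b+\tau b'$. The derivative in $\tau$ of the conditional entropy of $Zb_\tau+w$ given $Z$ is $\mathbb E[g_\tau^{\mathsf T}Z(b'-b)]$, where $g_\tau=\mathbb E[w\mid Z,Zb_\tau+w]$. Now use $\mathbb E\|g_\tau\|^2\le m$ and Cauchy–Schwarz.

• *The replica formula.* Let $\pi$ be finitely supported and $i_\pi(\gamma)=I(\beta;\sqrt\gamma\beta+N)$, so that $i_\pi'=\mathrm{mmse}_\pi/2$. If $\sqrt d\,b$ has i.i.d. entries with law $\pi$ and $m/d\to\delta'$, then [BM19, BKM+19]
$$\frac{I_\Pi(m)}d\to\mathcal I_\pi(\delta'):=\min_{\gamma>0}\Psi_\pi(\gamma,\delta'),\qquad\Psi_\pi(\gamma,\delta')=i_\pi(\gamma)+\frac12\Big(\gamma-\delta'-\delta'\log\frac\gamma{\delta'}\Big). \tag{16}$$

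Call $\Pi$ a *type prior* if $\sqrt d\,b$ is a uniform permutation of a fixed vector. The limit (16) also holds for type priors on a fixed finite alphabet whose empirical laws converge to $\pi$. Indeed, couple such a vector with an i.i.d. one by sorting both and applying a common uniform permutation, and then use (15).

• *The connection with $J$.* Let $\pi^\gamma$ be the law of $\sqrt\gamma\beta$. By direct substitution,
$$\Psi_\pi(u\gamma,\delta')\ge\Psi_\pi(\gamma,\delta')\quad\text{for all }u>1$$
holds if and only if the supremum in (4), evaluated at $(\pi^\gamma,\delta')$, is at most $\gamma/\delta'$.

The class $\mathcal P_\varepsilon$ is invariant under scaling. Hence every minimizer in (16) with $\pi\in\mathcal P_\varepsilon$ has $\gamma\ge\delta'J(\delta')$. Conversely, for each $j>J(\delta')$, some $\pi\in\mathcal P_\varepsilon$ has a minimizer $\gamma\le j\delta'$.

Note that $\partial_{\delta'}\Psi_\pi=\frac12\log(\delta'/\gamma)$. Evaluating $\Psi_\pi$ at a minimizer for $\delta_1$ gives, for every $\pi\in\mathcal P_\varepsilon$,
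$$\mathcal I_\pi(\delta_2)-\mathcal I_\pi(\delta_1)\le\frac{\delta_2-\delta_1}2\log\frac{\delta_2}{\delta_1J(\delta_1)}. \tag{17}$$
Evaluating it at a minimizer for $\delta_2$ shows that, for each $j>J(\delta_2)$, some $\pi\in\mathcal P_\varepsilon$ has
$$\mathcal I_\pi(\delta_2)-\mathcal I_\pi(\delta_1)\ge\frac{\delta_2-\delta_1}2\log\frac{\delta_1}{j\delta_2}. \tag{18}$$

### 6.2 Lower bound on the risk

Take $\delta_1=\delta$ and $\pi$ as in (18). Let $\Pi$ be type priors on $B_s$, with entries in the support of $\pi$, whose empirical laws converge to $\pi$.

Suppose that, along a subsequence, their Bayes mean squared error with $n$ observations is at most $r+o(1)$. By the Gaussian maximum entropy bound, each later observation adds at most $\frac12\log(1+r)+o(1)$ to the mutual information. Comparison with (18) gives $1+r\ge\delta/(j\delta_2)$.

The supposition holds if $r$ exceeds the lower limit of the minimax mean squared error. It also holds if $r>\mathsf R(1)$, because we can project the estimator onto a ball of bounded radius containing the support of $\Pi$. Let $j\downarrow J(\delta_2)$ and then $\delta_2\downarrow\delta$. Both risks are at least $1/J(\delta)-1$.

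### 6.3 Upper bound on the risk

Take $\varepsilon<\delta_1<\delta_2<\delta$ and $r<\mathsf R(1)$. By Lemma 6.1, condition (ii) holds with some $c_0<\delta_1/\delta$. Apply Proposition 5.1 with $c_1=\delta_2/\delta$ and $c=1$, obtaining priors $\Pi$ and integers $m\ge m_2$. By Lemma 5.2(a),
$$I_\Pi(m+1)-I_\Pi(m)=\mathbb EU-\tfrac12\to\tfrac12\log(1+\ell).$$
These increments are non-increasing in $m$, by exchangeability and because conditioning reduces entropy. Since $\ell\ge r$,
$$\liminf\frac{T(\Pi)}d\ge\frac{\delta_2-\delta_1}2\log(1+\max(r,0)). \tag{19}$$
We now bound $T(\Pi)$ from above. Fix a large integer $A$ and write $\beta=\sqrt d\,b$.

• *Removing large entries.* Let $\bar\beta=\mathbb E[\beta\mid\mathcal D_{m_1}]$. For $u\in[0,1)$, put
$$S_i=\lfloor\beta_i/A+u\rfloor,\qquad\bar S_i=\lfloor\bar\beta_i/A+u\rfloor.$$
The average of $|S_i-\bar S_i|$ over $u$ is $|\beta_i-\bar\beta_i|/A$. By (7), we can fix $u$ so that $\sum_i\mathbb E|S_i-\bar S_i|\le d\sqrt L/A$.

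An integer-valued variable $Y$ satisfies $H(Y)\le\sqrt A\,\mathbb E|Y|+\log\sum_{k\in\mathbb Z}e^{-\sqrt A|k|}$. Hence
$$\frac1dH(S\mid\mathcal D_{m_1})\le\frac1d\sum_iH(S_i-\bar S_i)\le\sqrt{L/A}+\log\coth(\sqrt A/2)=:\eta(A),$$
and $\eta(A)\to0$ as $A\to\infty$.

The vector $\beta-AS$ lies in $[-A,A]^d$. It is $s$-sparse, because $\beta_i=0$ implies $S_i=0$. By (14) and translation invariance, we may therefore restrict to priors on $s$-sparse vectors in this cube, at a cost of $d\,\eta(A)$.

• *Reducing to types.* Round each entry toward zero to a multiple of $1/A$. By (15), this changes $T$ by at most $2m_2/A$. Next condition on the empirical law of the entries, which costs $O_A(\log d)$ by (14). Finally, apply a uniform random permutation. By the first inequality in (14), this can only increase $T$.

We are left with type priors on a fixed finite alphabet. Every limit point of their empirical laws belongs to $\mathcal P_\varepsilon$. So (16) and (17) give
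$$\limsup\frac{T(\Pi)}d\le\frac{\delta_2-\delta_1}2\log\frac{\delta_2}{\delta_1J(\delta_1)}+\eta(A)+\frac{2\delta_2}A.$$
Let $A\to\infty$ and compare with (19), to obtain $1+r\le\delta_2/(\delta_1J(\delta_1))$. Letting $\delta_1,\delta_2\uparrow\delta$ proves $1+\mathsf R(1)\le1/J(\delta)$.

It remains to pass from probability to expectation. For $r>\mathsf R(1)$, take an estimator whose squared error is at most $r$ with probability tending to one. Project it onto the ball of radius $A_0$ around $\tilde b$. By Lemma 6.1, the projected estimator retains this guarantee, and its error has bounded fourth moment. Its mean squared error is thus at most $r+o(1)$.

The reduced model with $d=p$ is the sparse regression model itself, so (5) follows. ∎

## A Proof of Lemma 5.2

Given $(\nu_n,z_1)$, the density of $y_1$ at its observed value is $e^{-U}/\sqrt{2\pi}$. Let $\bar b$ be the mean of $\nu_n$. Then $\mathbb E(y_1-z_1^{\mathsf T}\bar b)^2\le1+A$. Splitting according to whether $|y_1-z_1^{\mathsf T}\bar b|>e^{x/3}$ gives the tail bound.

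For $i\ge1$, define $w^i\in\mathbb R^2$ by $w^i_j=w_j+z_j^{\mathsf T}(b^0-b^i)$. Given $b^0,b^1,\dots$, these vectors are centered and jointly Gaussian, with
$$\operatorname{Cov}(w^i,w^{i'})=\big(1+(b^0-b^i)^{\mathsf T}(b^0-b^{i'})\big)\mathrm I_2\ \to\ (1+\ell+\ell\,\mathbf 1_{i=i'})\,\mathrm I_2.$$
The limit holds in probability, by polarization. It is the covariance of the vectors $Y-\sqrt\ell\,N^i$, where $Y\sim\mathsf N(0,(1+\ell)\mathrm I_2)$ and the $N^i\sim\mathsf N(0,\mathrm I_2)$ are independent.

Let $\langle\cdot\rangle$ denote the average over $b^1\sim\nu_n$. For bounded continuous $f_1,\dots,f_k$, every mixed moment of the variables $\langle f_l(w^1)\rangle$ is an expectation involving finitely many $w^i$. These moments therefore converge, and
$$\big(\langle f_l(w^1)\rangle\big)_{l\le k}\Rightarrow\big(\mathbb E[f_l(Y-\sqrt\ell\,N^1)\mid Y]\big)_{l\le k}.$$

Taking $f(x)=e^{-x_1^2/2}$ gives
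$$U\Rightarrow\frac12\log(1+\ell)+\frac{Y_1^2}{2(1+\ell)}.$$
The tail bound provides uniform integrability, which proves (a).

By Bayes' rule, $g$ and $C+gg^{\mathsf T}$ are ratios of such averages, for the functions $e^{-\|x\|^2/2}$, $x_je^{-\|x\|^2/2}$ and $x_jx_{j'}e^{-\|x\|^2/2}$. The limiting denominator is positive. A Gaussian integration gives
$$(g,C)\Rightarrow\Big(\frac Y{1+\ell},\ \frac\ell{1+\ell}\mathrm I_2\Big),$$
which proves (b). ∎

## B Proof of Lemma 6.1

Let $\tilde b$ minimize $\|y-Zb'\|$ over $B_s$. Then $\|Z(\tilde b-b)\|\le2\|w\|$.

For fixed $b$, the vector $\tilde b-b$ lies in one of at most $2^d$ deterministic subspaces of dimension $s+1$. Let $\varsigma$ be the least singular value of $Z$ over these subspaces, so that $\|\tilde b-b\|\le2\|w\|/\varsigma$.

An $m\times(s+1)$ standard Gaussian matrix satisfies [HMT11, Proposition A.3]
$$\mathbb P\big(\sqrt m/\sigma_{\min}\ge x\big)\le\Big(\frac{em}{(m-s)x}\Big)^{m-s}.$$
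Since $m-s$ is of order $d$, a union bound gives $\mathbb P(\sqrt m/\varsigma\ge x)\le(C/x)^{m-s}$ for a constant $C$. Both claims follow, because $w$ is independent of $Z$. ∎

## C Proof of Proposition 3.6

(a) We have $0\le\mathrm{mmse}_\pi(\gamma)\le1/\gamma$, so $J$ is 1-Lipschitz as a function of $1/\delta$.

Write $\pi=(1-\varepsilon)\delta_0+\varepsilon\pi_1$. Conditioning on the mixture label, as in (14), gives
$$i_\pi(u)-i_\pi(1)\le h(\varepsilon)+\frac\varepsilon2\log u.$$
The average in (4) is therefore at least $[(1-\varepsilon/\delta)\log u-2h(\varepsilon)/\delta]/(u-1)$. Choose $\log u=1+2h(\varepsilon)/(\delta-\varepsilon)$.

(b) The inequality follows by letting $u\downarrow1$ in (4). For equality, put $Y=\sqrt\gamma\beta+N$. By [GWSV11],
$$-\mathrm{mmse}_\pi'(\gamma)=\mathbb E\operatorname{Var}(\beta\mid Y)^2=\gamma^{-2}\,\mathbb E\operatorname{Var}(N\mid Y)^2.$$
The last expectation is at most $\mathbb EN^4=3$.

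For a second bound, take two posterior draws $(\beta^1,N^1)$ and $(\beta^2,N^2)$. The event $\mathcal E=\{\beta^1\ne\beta^2\}$ has probability at most $2\varepsilon$, and $N^1=N^2$ outside it. Hence
$$\mathbb E\operatorname{Var}(N\mid Y)^2\le\tfrac14\mathbb E[(N^1-N^2)^4;\mathcal E]\le4\,\mathbb E[(N^1)^4;\mathcal E]\le4\,\mathbb E[N^4;|N|>\Phi^{-1}(1-\varepsilon)].$$
If $\delta\ge D(\varepsilon)$, the integrand in (4) is thus non-increasing in $\gamma$. The supremum over $u$ then equals $1-\mathrm{mmse}_\pi(1)/\delta$, for every $\pi\in\mathcal P_\varepsilon$.

(c) Let $\eta$ be minimax soft thresholding, whose threshold lies in $(0,\infty)$. Clearly $M\le M_{\rm soft}$. Suppose equality holds, and choose $\pi_k\in\mathcal P_\varepsilon$ with $\mathrm{mmse}_{\pi_k}(1)\to M$.

The excess risk of $\eta$ over the posterior mean $\eta_k$ tends to zero. The marginal density of the observation is at least $1-\varepsilon$ times the standard normal density. So $\eta_k\to\eta$ in $L^2(\mathsf N(0,1))$.

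Now $\eta_k=f_k'/f_k$, where $f_k(y)=\int e^{\beta y-\beta^2/2}\pi_k({\rm d}\beta)$. These entire functions satisfy $|f_k(y)|\le e^{|y|^2/2}$ on $\mathbb C$ and $f_k\ge1-\varepsilon$ on $\mathbb R$. By Montel's theorem, $\eta$ must be real analytic, which is false. ∎

## References

[BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 2019.

[BM19] J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields* 174, 2019.

[BZ22] P. Bellec, C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 2022.

[BZ23] P. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51, 2023.

[CCD+18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

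[CG17] T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 2017.

[CMW23] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51, 2023.

[Dic16] L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22, 2016.

[DJM13] D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* 59, 2013.

[DMM11] D. Donoho, A. Maleki, A. Montanari. The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[GGWM24] Y. Guo, S. Ghosh, H. Weng, A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

[GWSV11] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2011.

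[HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[JM14a] A. Javanmard, A. Montanari. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Trans. Inform. Theory* 60, 2014.

[JM14b] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2014.

[JM18] A. Javanmard, A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46, 2018; arXiv:1508.02757.

[JvdG18] J. Janková, S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46, 2018.

[KR22] E. Katsevich, A. Ramdas. On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16, 2022.

[LC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

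[Lu26] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[RP19] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65, 2019.

[Tan02] T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inform. Theory* 48, 2002.

[vdG19] S. van de Geer. On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13, 2019.

[vdGBRD14] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 2014.

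[vdV98] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[WDTT16] S. Wager, W. Du, J. Taylor, R. Tibshirani. High-dimensional regression adjustments in randomized experiments. *PNAS* 113, 2016.

[WJ22] W. Wang, L. Janson. A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 109, 2022.

[WV12] Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* 58, 2012.

[XH26] J. Xie, D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

[ZZ14] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 2014.
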